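\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\dd}[1]{\,{\mathrm d}{#1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title[Recovery rates in generalized sinc spaces]{Sharp Recovery Rates for Non-bandlimited Signals in Generalized Sinc Spaces under Nondegenerate Periodic Oversampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Signals spanned by the shifts of a generalized sinc function with a summable filter need not be bandlimited, and their adaptively truncated sampling series is known to converge at the rate $n^{-1/2}$. We study the least worst-case error with which such a signal of unit energy can be recovered at a point from the samples within distance $n\pi$, when the sampling set has period $\pi$ and $m\ge2$ points per period. Under an explicit rank condition, this error has the exact order $n^{-1/2}\tan^{mn}(\pi/4m)$. We also find the exact order, with other exponents, when the phase of the filter is interpolated on the sampling set by a unimodular rational function of degree less than $m$ whose Schur algorithm does not break down. Without either condition, we determine when the error decays exponentially. The results are applied to geometric filters, and to uniform grids with generic filters, where the rate depends on the parity of $m$.
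\end{abstract}

\maketitle

\section{Introduction}
The following notation is in force throughout. The set of nonnegative integers is $\Z_+$, the Euclidean norm on $\CC^2$ is $|\cdot|$, and the $L^2(\R)$ norm of a scalar or vector function is $\|\cdot\|$. The $l^q$ norm of a sequence is $\|\cdot\|_q$. The Paley--Wiener space $PW_\sigma$ consists of the functions in $L^2(\R)$ with spectrum in $[-\sigma,\sigma]$, regarded as entire functions. We write $A\lesssim A'$ for $A\le CA'$, and $A\asymp A'$ if also $A'\lesssim A$. Constants may depend on the filter and on the sampling set, but not on the radius $n$, the point of evaluation or the signal.

The Whittaker--Kotelnikov--Shannon (WKS) theorem expands a signal of $PW_1$ in the shifts of $\sinc t:=(\sin t)/t$, with its samples on $\pi\Z$ as coefficients. Expansions of the same form for non-bandlimited signals were developed in \cite{CMW,CQ,CWW}; see also \cite{Wang}. Let $\boldsymbol b\in l^1(\Z_+)$ be real, put $F(w):=\sum_{k\in\Z_+}b_kw^k$, and assume $F(1)=1$. The {\em generalized sinc function} of \cite{CMW} is
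\[
\sinc_F(t):=\sinc(t/2)\,\Re\{F(\e^{\im t})\e^{\im t/2}\}.
\]
Its Fourier transform is a multiple of the cascade filter that equals $b_k$ for $k\le|\xi|<k+1$. The shifts $\sinc_F(\cdot-k\pi)$ are orthogonal, with squared norm $\pi\|\boldsymbol b\|_2^2$, and each $f$ in their closed span $V_F$ satisfies $f=\sum_kf(k\pi)\sinc_F(\cdot-k\pi)$ \cite{CMW,LCQW}. Let $S_n(t)$ be the sum of the terms with $|t-k\pi|\le n\pi$. Li, Chen, Qian and Wang \cite[Theorem 3.3]{LCQW} proved that
\begin{equation}\label{eq:source}
\sup_{t\in\R}|f(t)-S_n(t)|\le\frac{\|\boldsymbol b\|_1}{\|\boldsymbol b\|_2}\,\|f\|\sqrt{\frac8{\pi^3}\Big(\frac1{n^2}+\frac1n\Big)}.
\end{equation}
We know of no better estimate for general $V_F$.

For bandlimited signals, oversampling gives exponential convergence \cite{MXZ,KPT}. The closest earlier result is due to Huang and Zhang \cite{HZ}. They proved that the least worst-case error of recovering a signal in the unit ball of $PW_\delta$, $0<\delta\le\pi$, on $[0,1]$ from its samples at $-n+1,\dots,n$ is comparable to $n^{-1/2}\tan^{2n+1/2}(\delta/4)$, uniformly in $n$ and $\delta$. In other shift-invariant spaces, oversampling has been used to obtain compactly supported reconstruction functions \cite{GHP}. These results do not settle the question for $V_F$, whose generator decays only like $1/|t|$ and whose spectrum may fill the whole line.

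Our goal is to find the best rate that can replace \eqref{eq:source} when $m\ge2$ samples are taken periodically in each interval of length $\pi$. Put
\begin{equation}\label{eq:q}
q_k:=\tan\frac{\pi}{4m}\,\tan\frac{k\pi}{4m},\qquad 1\le k\le 2m-1.
\end{equation}
Theorem \ref{thm:main} shows that the optimal uniform error has the exact order $n^{-1/2}q_k^{mn}$ for two classes of sampling sets, defined in Section \ref{sec:prop}. For {\em balanced} sets, which are described by a rank condition, $k=m$. For sets {\em of type} $r<m$, which are described by a nondegenerate rational interpolation property, $k=r$ or $k=2m-r$. The lower bounds hold for all recovery methods, linear or not. The case $F=1$ with a uniform grid gives the order found in \cite{HZ} for $\delta=\pi/m$, though not the uniformity in $\delta$. For sets outside the two classes we decide whether the error decays exponentially, but we do not find its exact order.

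The problem in \cite{HZ} reduces to polynomial approximation on an interval. Ours concerns a pair of bandlimited functions, of which each sample reveals one linear combination. We treat it with several borrowed ideas. The potentials are of the constrained kind introduced by Rakhmanov \cite{Rak}. The division of the plane into lenses and small disks follows the steepest descent method of Deift and Zhou \cite{DZ}, which was applied to rational interpolation at unbounded nodes in \cite{CW}. In place of local parametrices we glue subharmonic functions by maxima, in the manner of Richberg \cite{Ric}. We also use Schur's algorithm \cite{Schur} and, as in \cite{HZ}, Legendre polynomials for the lower bound.

Section \ref{sec:prop} describes the signals and the sampling sets. Section \ref{sec:est} estimates signals whose samples vanish on a long interval. The recovery error is determined in Section \ref{sec:main}, and particular filters and grids are treated in Section \ref{sec:ex}.

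\section{Properties of the signals and of the sampling sets}\label{sec:prop}
We attach to the filter the continuous function and the row vector
\[
B(t):=\sum_{k\in\Z_+}b_k\exp\big(\im(-1)^k(k+\tfrac12)t\big),\qquad
\ell(t):=\big(B(t),\,-\overline{B(t)}\big).
\]
All frequencies of $B$ lie in $\frac12+2\Z$. Thus $B(t+\pi)=\im B(t)$, $B(-t)=\overline{B(t)}$ and $B(0)=1$. We call $B/\overline B$ the {\em phase} of the filter.

A {\em sampling set of order $m$} is a set $\Lambda=\{\tau_1,\dots,\tau_m\}+\pi\Z$ with $0\le\tau_1<\dots<\tau_m<\pi$ and $B(\tau_j)\ne0$ for all $j$. The last requirement loses nothing, since by the next proposition every signal vanishes at the zeros of $B$. We put $s(z):=\prod_{j=1}^m\sin(z-\tau_j)$. The {\em optimal recovery error} is
\[
E_n(t):=\inf_{\mathcal A}\ \sup_{f\in V_F,\ \|f\|\le1}\big|f(t)-\mathcal A\big(f(\lambda):\lambda\in\Lambda,\ |t-\lambda|\le n\pi\big)\big|,
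\]
where $\mathcal A$ runs over all functions of the samples. It has period $\pi$, and we write $\mathcal E_n:=\sup_tE_n(t)$.

\begin{proposition}\label{prop:model}
\begin{enumerate}
\item The map $X\mapsto f=\ell X=BX_1-\overline BX_2$ is a bijection of $PW_{1/2}\times PW_{1/2}$ onto $V_F$, and $\|f\|=\|\boldsymbol b\|_2\|X\|$.
\item $E_n(t)$ is the supremum of $|f(t)|$ over the $f\in V_F$ with $\|f\|\le1$ that vanish on $\Lambda\cap[t-n\pi,t+n\pi]$. It is attained by a linear method.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\sinc_F(t)=\frac12\sinc(t/2)(B(t)+\overline{B(t)})$, the signal with coefficients $\boldsymbol c=(c_k)$ equals $\ell X$, where
\[
X_1(t)=\frac12\sum_k\im^{-k}c_k\sinc\frac{t-k\pi}2,\qquad
X_2(t)=-\frac12\sum_k\im^{k}c_k\sinc\frac{t-k\pi}2 .
\]
The functions $X_1-X_2$ and $X_1+X_2$ are the sums of $\im^{-k}c_k\sinc\frac{t-k\pi}2$ over even and over odd $k$. By the WKS theorem they are arbitrary elements of $PW_{1/2}$, and $\|X\|^2=\pi\|\boldsymbol c\|_2^2$. This proves (1).

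Statement (2) is classical \cite{MR}. If the samples of $f$ vanish, no method distinguishes $f$ from $-f$. Conversely, the interpolant of least norm depends linearly on the samples, and its error is the orthogonal projection of $f$ onto the signals with vanishing samples.
\end{proof}

By (2), real and complex signals give the same value of $E_n(t)$. We use complex signals.

We call $\Lambda$ {\em balanced} if the $2m$ functions
\begin{equation}\label{eq:bal}
B(t)\e^{\im kt},\quad \overline{B(t)}\e^{\im kt},\qquad 0\le k<m,
\end{equation}
are linearly independent on $\Lambda$. The shift by $\pi$ multiplies $m$ of these functions by $\im$ and the others by $-\im$. Hence $\Lambda$ is balanced exactly when the two $m\times m$ determinants formed by evaluating these two groups at $\tau_1,\dots,\tau_m$ are nonzero.

From now on $z=x+\im y$, $w=\e^{\im z}$ and $w^{1/2}=\e^{\im z/2}$.

\begin{proposition}\label{prop:M}
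Let $\Lambda$ be balanced. There are an entire $2\times2$ matrix $M$, an invertible constant matrix $G$ and nonzero numbers $\nu_1,\nu_2$ such that
\begin{enumerate}
\item $\ell M=0$ on $\Lambda$, and $\det M=s$;
\item $w^{m/2}G^{-1}M$ is a polynomial of degree $m$ in $w$, with constant term $I$ and leading coefficient $\diag(\nu_1,\nu_2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The vector polynomials $p$ of degree at most $m$ with $\ell(\lambda)p(\e^{\im\lambda})=0$ on $\Lambda$ are subject to $2m$ conditions, so they form a space of dimension at least two. As $\Lambda$ is balanced, such a $p$ is zero if its constant term or its coefficient of $w^m$ is zero. There is therefore a unique matrix polynomial $P(w)=I+\dots+P_mw^m$ with columns in this space, and $P_m$ is invertible.

Let $J=\diag(1,-1)$. From $\ell(t+\pi)=\im\ell(t)J$ and uniqueness we get $JP(-w)J=P(w)$. So $P_m$ is diagonal or antidiagonal, and some $G$ makes $G^{-1}P_mG$ diagonal. The polynomial $\det P$ vanishes at the $2m$ points $\e^{\im\lambda}$, so $w^{-m}\det P$ is a nonzero multiple of $s$. Take $M=w^{-m/2}PG$, with $G$ suitably scaled.
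\end{proof}

Next let $R$ be a rational function of degree $r\ge1$ with $|R|=1$ on the unit circle. Put $R_0:=R$ if $R(0)\ne\infty$, and $R_0:=1/R$ otherwise. Schur's algorithm reads
\[
\gamma_j:=R_j(0),\qquad R_{j+1}(w):=\frac1w\,\frac{R_j(w)-\gamma_j}{1-\overline{\gamma_j}R_j(w)}.
\]
We call $R$ {\em normal} if $|\gamma_j|\ne1$ for $0\le j<r$; values $|\gamma_j|>1$ are allowed. In that case $wR_{j+1}$ has the same degree as $R_j$, is unimodular on the circle and vanishes at $0$, so it has a pole at $\infty$. Each step thus lowers the degree by one, and $R_r$ is a unimodular constant $\gamma_r$.

We say that $\Lambda$ is {\em of type $r$}, where $1\le r<m$, if there is a normal $R$ of degree $r$ with
\begin{equation}\label{eq:type}
B(\lambda)=R(\e^{\im\lambda})\overline{B(\lambda)},\qquad\lambda\in\Lambda.
\end{equation}
Exchanging $X_1$ and $X_2$ replaces $(B,R)$ by $(\overline B,1/R)$, up to the sign of $f$, and leaves $|B-R\overline B|$ unchanged. In the proofs we may therefore assume $R=R_0$. Put $D:=\diag(w^{1/2},w^{-1/2})$ and
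\[
\Gamma_j:=\big|1-|\gamma_j|^2\big|^{-1/2}\begin{pmatrix}1&-\overline{\gamma_j}\\-\gamma_j&1\end{pmatrix}\quad(j<r),\qquad
\Gamma_r:=\begin{pmatrix}1/2&\overline{\gamma_r}/2\\-\gamma_r&1\end{pmatrix}.
\]
Define entire matrices by $C_0:=\Gamma_0$ and $C_j:=\Gamma_jDC_{j-1}$. Let $k_j:=\prod_{i\le j}|1-|\gamma_i|^2|^{1/2}$ for $j<r$, and $k_r:=k_{r-1}$. For an entire vector $X$ let $X^\#(z):=(\overline{X_2(\bar z)},\overline{X_1(\bar z)})^T$.

\begin{proposition}\label{prop:C}
For $0\le j\le r$ the following hold.
\begin{enumerate}
\item $|\det C_j|=1$, and $C_j$ and $C_j^{-1}$ are bounded on $\R$.
\item As $w\to0$,
\[
D^{-j}C_j\begin{pmatrix}1&0\\R(w)&1\end{pmatrix}
=\begin{pmatrix}\pm k_j+O(w)&O(w^{-j})\\O(w^{j+1})&k_j^{-1}+O(w)\end{pmatrix}.
\]
For $j=r$ the lower left entry vanishes identically.
\item $C_jX^\#=(C_jX)^\#$ for $j<r$, and $|(C_rX^\#)_i(\bar z)|=|(C_rX)_i(z)|$ for $i=1,2$.
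\end{enumerate}
\end{proposition}

\begin{proof}
Statement (1) is clear. The first column in (2) follows from the identities
\[
\Gamma_j\binom1{R_j}=\frac{1-\overline{\gamma_j}R_j}{|1-|\gamma_j|^2|^{1/2}}\binom1{wR_{j+1}},\qquad
D\binom1{wR_{j+1}}=w^{1/2}\binom1{R_{j+1}}
\]
for $j<r$, and from $\Gamma_r(1,\gamma_r)^T=(1,0)^T$. For the second column, note that $w^{j/2}C_j$ is a polynomial in $w$ whose lower right entry at $w=0$ is $\prod_{i\le j}(\Gamma_i)_{22}=k_j^{-1}$. Finally, $D$ and $\Gamma_j$, $j<r$, commute with $\#$, and
$(\Gamma_rX^\#)(\bar z)=\diag(\overline{\gamma_r},-\gamma_r)\overline{(\Gamma_rX)(z)}$.
\end{proof}

\section{Estimates for signals with vanishing samples}\label{sec:est}
In this section $m\ge2$, and $n$ is large and even. We put $\zeta:=z/(n\pi)$. Functions of $z$ and of $\zeta$ in one formula are evaluated at corresponding points, and the argument $t$ always means $z=t$. Let $\Lambda_n:=\Lambda\cap[-n\pi,n\pi)$, a set of $2mn$ points. Let $\mathcal X_n$ be the space of entire vectors $X$ with $\ell X=0$ on $\Lambda_n$. Define
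\[
\Pi(z):=\prod_{\lambda\in\Lambda_n}\frac{z-\lambda}{n\pi},\quad
\Pi^*(x):=\prod_{\lambda\in\Lambda_n}\frac{\max(1,|x-\lambda|)}{n\pi},\quad
L(\zeta):=\int_{-1}^1\log|\zeta-u|\dd u .
\]
Then $L(0)=-2$, and
\begin{align}
\log|\Pi|&=mnL+O(1)&&\text{if }\operatorname{dist}(\zeta,[-1,1])\ge c>0,\label{eq:P1}\\
\log\Pi^*&=mnL+O(\log n)&&\text{on }\R,\label{eq:P2}\\
|\Pi(t)/s(t)|&\asymp\e^{-2mn}&&\text{for }t\in[0,\pi].\label{eq:P3}
\end{align}
The first two estimates compare a Riemann sum with an integral, the error being controlled by the variation of the integrand. The third follows from Stirling's formula and
$\prod_{k=-n}^{n-1}|u-k|=\pi^{-1}|\sin\pi u|\,\Gamma(n+1+u)\Gamma(n-u)$.

For $1\le k\le m$ put $\beta_k:=k\pi/(2m)$, $a_k:=1/\sin\beta_k$ and $\Omega_k:=\CC\setminus\{\xi\in\R:|\xi|\ge a_k\}$. With the principal square root, let
\[
U_k(\zeta):=\pi|\Im\zeta|-2\int_{\beta_k}^{\pi/2}\Re\sqrt{\csc^2\alpha-\zeta^2}\dd\alpha .
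\]
This function is continuous, harmonic off $\R$, and symmetric about both axes.

\begin{proposition}\label{prop:U}
\begin{enumerate}
\item $U_k(0)=2\log\tan\frac{k\pi}{4m}$, and $U_k=2\beta_k|\Im\zeta|+O(1/|\zeta|)$ at infinity.
\item $U_k=0$ on $\partial\Omega_k$, $U_m=0$ on $\R$, and $U_k<U_l$ on $(-a_k,a_k)$ for $k<l$.
\item $U_k-L$ is harmonic in $\Omega_k$. At a real point $\xi$ with $|\xi|>a_k$, the upward derivative of $U_k$ is $2\arccos\big(|\xi|\cos\beta_k/\sqrt{\xi^2-1}\big)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Statements (1) and (2) are read off from the definition. The distributional Laplacian of $\Re\sqrt{c^2-\zeta^2}$ is the measure $2|\xi|(\xi^2-c^2)^{-1/2}\dd\xi$ on $|\xi|>c$. Integrating in $\alpha$ with the substitution $u=|\xi|\cos\alpha$, we find that $\frac12\Delta U_k$ has density $\pi$ on $(-1,1)$ and density
\[
\pi-2\arcsin\min\Big(1,\frac{|\xi|\cos\beta_k}{\sqrt{\xi^2-1}}\Big)
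\]
for $|\xi|>1$. The latter vanishes for $1<|\xi|\le a_k$. Since $\frac12\Delta L$ is $\pi$ times Lebesgue measure on $(-1,1)$, (3) follows.
\end{proof}

In particular,
\begin{equation}\label{eq:U0}
\exp\Big(\frac{mn}2(U_k-L)\Big)\asymp\Big(\e\tan\frac{k\pi}{4m}\Big)^{mn}\qquad\text{at }z=t\in[0,\pi].
\end{equation}
We write $\kappa_n$ for the right side when $k=1$. The next two propositions are matching upper and lower estimates.

\begin{proposition}\label{prop:upper}
Fix $\sigma\in\{\frac12,1\}$ and $K\ge0$. Let $X$ be a scalar or vector function with components in $PW_\sigma$. Let $V$ be subharmonic in $\CC$, with $\e^V\lesssim(1+|\zeta|)^K|X||\Pi|^{-\sigma}$ on $\partial\Omega_1$ and near infinity. Then, on each fixed compact subset of $\Omega_1$,
\[
\e^V\lesssim n^{-1/2}\|X\|\exp\big(\sigma mn(U_1-L)\big).
\]
\end{proposition}

\begin{proof}
The function
\[
W:=V-\sigma mn(U_1-L)-K\log\big|1+\sqrt{1-\zeta^2/a_1^2}\big|
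\]
is subharmonic in $\Omega_1$, and $\e^W\lesssim|X|$ on $\partial\Omega_1$ by \eqref{eq:P1}. It is bounded above, because $|X|\lesssim\|X\|\e^{\sigma|y|}$ and $\sigma mnU_1-\sigma|y|\to0$ at infinity. For points of a compact set, the harmonic measure $\omega$ of $\Omega_1$ has density $O(|\xi|^{-1}(\xi^2-a_1^2)^{-1/2})$, which is bounded in $L^{3/2}$. By the inequalities of Jensen and H\"older,
\[
\e^W\lesssim\Big(\int|X|^{2/3}\dd\omega\Big)^{3/2}\lesssim\Big(\int_\R|X(n\pi\xi)|^2\dd\xi\Big)^{1/2}=(n\pi)^{-1/2}\|X\|.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:mult}
Fix $\sigma\in\{\frac12,1\}$, $K\in\Z_+$ and $a>1$. For $t\in[0,\pi]$ there is an entire function $g$ such that $gp\in PW_\sigma$ for every polynomial $p$ of degree at most $2\sigma mn+K$, and
\[
|g(t)|\gtrsim n^{-1/2}\kappa_n^{2\sigma},\qquad
\int_{|x|\ge an\pi}(1+|\zeta|)^{2K}|g|^2|\Pi|^{2\sigma}\dd x\lesssim1 .
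\]
\end{proposition}

\begin{proof}
Let $N:=\sigma mn+K$, let $P_{2N}$ be the Legendre polynomial, and put
\[
h(u):=\int_{-\beta_1}^{\beta_1}P_{2N}\Big(\frac{\sin\alpha}{\sin\beta_1}\Big)\e^{2\im u\alpha}\dd\alpha .
\]
Then $h\in PW_{\pi/m}$ is even and $\|h\|\lesssim N^{-1/2}$. The quotient $\cos((2k+1)\alpha)/\cos\alpha$ is a polynomial of degree $2k$ in $\sin\alpha$. By orthogonality, $h(k+\frac12)=0$ for $-N\le k<N$.

The formulas of Neumann and Heine for the Legendre function of the second kind \cite[Chapter XV]{WW} give, for $|c|<1$,
\[
\int_{-1}^1\frac{P_{2N}(u)}{1-cu}\dd u=2\int_0^\infty\frac{c^{2N}\dd v}{(1+\sqrt{1-c^2}\cosh v)^{2N+1}} .
\]
Put $c=\sin\beta_1\cos\alpha$ and average over $\alpha\in[0,\pi]$. The left side becomes
\[
\int_{-1}^1P_{2N}(u)(1-u^2\sin^2\beta_1)^{-1/2}\dd u=h(0)/\sin\beta_1 .
\]
On the right we keep only $\alpha,v\in[0,N^{-1/2}]$. This yields $h(0)\gtrsim N^{-1}\tan^{2N}(\beta_1/2)$.

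Let $z_k:=t+(k+\frac12)\pi/(\sigma m)$, and define
\[
Q(z):=\prod_{k=-N}^{N-1}\frac{z-z_k}{n\pi},\qquad g(z):=\frac{\sqrt N\,h(\sigma m(z-t)/\pi)}{Q(z)} .
\]
Then $g$ is entire, and $gp\in PW_\sigma$ whenever $\deg p\le2N$. Stirling's formula gives $|Q(t)|\asymp\e^{-2\sigma mn}$. As in \eqref{eq:P1}, $|Q|\asymp(1+|\zeta|)^{2K}|\Pi|^\sigma$ for real $\zeta$ with $|\zeta|\ge a$. Both estimates follow.
\end{proof}

To apply Proposition \ref{prop:upper} to $X\in\mathcal X_n$, we need a subharmonic substitute for $\log|X|-\frac12\log|\Pi|$. It will be assembled from three pieces. Fix a nonempty finite set $S\subset\R$, numbers $\alpha_p\in(0,1]$ for $p\in S$, a number $\theta\in(0,\frac14)$ and a number $T>2\max_{p\in S}|p|$. Put
\[
d(\zeta):=\operatorname{dist}(\zeta,S),\qquad\epsilon_p:=n^{-\alpha_p},\qquad\mu(\zeta):=\sum_{p\in S}\frac{\epsilon_p}{|\zeta-p|}.
\]
Let $A_n$ be the set where $|\zeta-p|>\epsilon_p$ for all $p\in S$. The plane is covered by the open sets
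\begin{align*}
O_0&:=\{\zeta\in A_n:|\Im\zeta|<2\theta d(\zeta)\text{ or }|\zeta|>T\},\\
O_1&:=\{\zeta\in A_n:|\Im\zeta|>\theta d(\zeta)\text{ and }|\zeta|<2T\},\\
O_2&:=\{\zeta:|\zeta-p|<2\epsilon_p\text{ for some }p\in S\}.
\end{align*}
Note that $\mu\lesssim1$ on $A_n$ and $\mu\ge\frac12$ on $O_2$.

\begin{proposition}\label{prop:glue}
Let $v_i$ be subharmonic on $O_i$, $i=0,1,2$, and suppose that $v_i\le v_k+c_0\mu$ on $O_i\cap O_k$ for $i\ne k$, where $c_0$ is fixed. Then there is a subharmonic function $V$ on $\CC$ with
\[
V=v_i+K\log(1+|\zeta|)+O(\log n)\quad\text{on }O_i .
\]
The error is $O(1)$ on each set $\{d\ge c\}$ with fixed $c>0$. The positive integer $K$ and the constants do not depend on $n$ or on the $v_i$.
\end{proposition}

\begin{proof}
The three sets overlap in bands of width comparable to $d$. Hence there are smooth functions $\chi_i:\CC\to[0,1]$ such that $\chi_i=1$ in a neighborhood of $\CC\setminus O_i$, at each point some $\chi_i$ is zero, and $|\nabla^k\chi_i|\lesssim d^{-k}$ for $k=1,2$. Necessarily $\chi_2=0$ off $A_n$, and $\chi_0=0$ for $|\zeta|\ge2T$. Put
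\[
v(\zeta):=\max_{i:\ \zeta\in O_i}\big(v_i-c_0\mu\chi_i\big)(\zeta).
\]
Then $v=v_i+O(1)$ on $O_i$. A term with $\chi_i=1$ never exceeds a term with $\chi_k=0$. So near any point $\zeta_0$, the function $v$ is the maximum of the terms with $\zeta_0\in O_i$.

On $O_i$ we have $|\Delta(c_0\mu\chi_i)|\le\varkappa$, where $\varkappa:=C\mu d^{-2}$ on $A_n\cap\{|\zeta|\le2T\}$ and $\varkappa:=0$ elsewhere. The function $\varkappa$ is $O(n^2)$ everywhere and $O(1)$ away from $S$. Its integral is bounded: near $p\in S$, the term of $\mu$ indexed by $p$ contributes $O(1)$, and a term indexed by $p'\ne p$ contributes $O(\epsilon_{p'}\log n)$.

Fix an integer $K$ that exceeds $\frac1{2\pi}\int\varkappa$ for all $n$. Let $\psi$ be $\frac1{2\pi}\varkappa*\log|\cdot|$ plus the nonnegative multiple of $\log(1+|\zeta|^2)$ that makes $\psi\sim K\log|\zeta|$ at infinity. Then $\Delta\psi\ge\varkappa$, so $V:=v+\psi$ is subharmonic. The bounds on $\varkappa$ show that $\psi-K\log(1+|\zeta|)$ is $O(\log n)$ everywhere and $O(1)$ away from $S$.
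\end{proof}

For the rest of this section, $\Lambda$ is either balanced, in which case we put $r:=m$, or of type $r\ge2$. Let $H$ be holomorphic in $\Omega_r$ with $\Re H=\frac{mn}2(L-U_r)$. For $X\in\mathcal X_n$ and $|\zeta|<1$ define
\begin{equation}\label{eq:Y}
Y_X:=\begin{cases}(s/\Pi)^{1/2}M^{-1}X&\text{if $\Lambda$ is balanced},\\[2pt]
\diag\big(\e^{-H},\e^{H}/\Pi\big)\,C_rX&\text{if $\Lambda$ is of type $r$}.\end{cases}
\end{equation}
In the first case, for $\lambda\in\Lambda$ the matrix $M(\lambda)$ has rank one and range $\ker\ell(\lambda)$. In the second, Proposition \ref{prop:C} shows that $\ell(\lambda)X(\lambda)=0$ is equivalent to $(C_rX)_2(\lambda)=0$. In both cases, therefore, the right side of \eqref{eq:Y} is holomorphic at a point exactly when $X$ is holomorphic there and satisfies the sampling condition at that point, if there is one. Moreover, $\det(Y_X,Y_{X'})=\pm\det(X,X')/\Pi$.

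\begin{proposition}\label{prop:V}
There are $K\in\Z_+$, $\theta\in(0,\frac14)$ and $a\in(1,a_1)$, independent of $n$, such that for every nonzero $X\in\mathcal X_n$ some subharmonic function $V_X$ on $\CC$ satisfies
\begin{enumerate}
\item $\e^{V_X}\asymp|Y_X|$ for $|\zeta|\le\theta$;
\item $\e^{V_X}\asymp(1+|\zeta|)^K|X||\Pi|^{-1/2}$ for real $\zeta$ with $|\zeta|\ge a$, and for all $|\zeta|\ge n$;
\item $|X|\le n^C\exp(V_X+\frac{mn}2(L-U_r))$ for $\zeta\in[-a,a]$.
\end{enumerate}
\end{proposition}

\begin{proof}
{\em The balanced case.} Take $S=\{\pm1\}$, $\epsilon_{\pm1}=1/n$, $\theta=\frac18$, $T=3$ and any $a\in(1,a_1)$. Let $O'$ be the component of $O_0$ containing $0$. The function $\vartheta:=\frac1{2\pi}\operatorname{Arg}\frac{\zeta-1}{\zeta+1}$ is bounded and harmonic off $[-1,1]$. The function $\vartheta'$ that equals $\vartheta$ for $y>0$ and $\vartheta+1$ for $y<0$ is harmonic across $(-1,1)$. Define subharmonic functions by
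\begin{align*}
\e^{v_1}&:=|\Pi|^{-1/2}\max_{i=1,2}|\nu_i|^{\vartheta}|(G^{-1}X)_i|&&\text{off }[-1,1],\\
\e^{v_0}&:=|2^ms/\Pi|^{1/2}\max_{i=1,2}|\nu_i|^{\vartheta'}|(M^{-1}X)_i|&&\text{on }O',
\end{align*}
and $v_0:=v_1$ on $O_0\setminus O'$. On $O_1$ we have $|y|\ge\theta\pi nd\ge\theta\pi$. There $\log|2^ms|=m|y|+O(\e^{-|y|})$, and Proposition \ref{prop:M} gives $v_0-v_1=O(\e^{-|y|})=O(\mu)$ on $O'\cap O_1$.

Now consider the disk of $O_2$ about $\zeta=\pm1$. Let $\pi_0(z)$ be the monic polynomial whose zeros are the $\lambda\in\Lambda_n$ with $|\lambda\mp n\pi|\le3\pi$. Let $\pi_1$ be the Lagrange interpolant of $B/\overline B$ at these points. Put
\[
P:=\begin{pmatrix}1&0\\\pi_1&\pi_0\end{pmatrix},\qquad\e^{v_2}:=|\pi_0/\Pi|^{1/2}|P^{-1}X| .
\]
Since $P^{-1}X$ is entire, $v_2$ is subharmonic. As $n$ is even, the functions $P$, $M$, $s$ and the overlaps of the disk with $O_0$ and $O_1$ do not depend on $n$ in the variable $z\mp n\pi$, apart from the sign of $M$. On the closure of the overlap with $O'$, the matrix $P^{-1}M$ is holomorphic with nonvanishing determinant $s/\pi_0$. On the closures of the other overlaps, $P$ is invertible. Hence $v_2-v_0$ and $v_2-v_1$ are $O(1)$ on the respective overlaps.

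Proposition \ref{prop:glue} now gives $V_X$, and (1) and (2) follow from the formula for $v_0$. The real axis lies in $O_0\cup O_2$, and on it the definitions give $|X|\lesssim\e^{v_i}(\Pi^*)^{1/2}$. So (3) follows from \eqref{eq:P2}.

\smallskip
{\em Type $r$: the choice of $S$.} Put
\[
\phi:=\frac{r|y|}2-\frac{mn}2U_r,\qquad\rho(\zeta):=\frac{2\phi}y=r-\frac m\pi\,\frac{U_r(\zeta)}{\Im\zeta}\quad(y>0).
\]
The function $\rho$ does not depend on $n$. By the minimum principle, $\phi>0$ for $y>0$. Odd reflection across $\partial\Omega_r$ shows that $\rho$ is real analytic near each real $\xi$ with $|\xi|>a_r$, and that $\rho=O(|\zeta|^{-2})$ at infinity. For $\xi>a_r$, Proposition \ref{prop:U} gives
\[
\rho(\xi)=r-\frac{2m}\pi\arccos\frac{\xi\cos\beta_r}{\sqrt{\xi^2-1}} .
\]
This function decreases from $r$ to $0$ and has negative derivative. Define $a_r=x_r<\dots<x_1$ by $\rho(x_j)=j$, and put $x_0:=\infty$. At $\xi=a_1$ the argument of the arccosine is $\cos\beta_r/\cos\beta_1$, which is less than $\cos\beta_{r-1}$ because $r\ge2$. Hence $\rho(a_1)<1$, and we can fix $a\in(x_1,a_1)$.

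Take $S=\{\pm x_1,\dots,\pm x_r\}$, with $\epsilon_{\pm x_j}=n^{-1/2}$ for $j<r$ and $\epsilon_{\pm x_r}=n^{-2/3}$. Let $I_j:=\{\xi\in\R:x_{j+1}<|\xi|<x_j\}$ for $j<r$, and $I_r:=(-x_r,x_r)$. Let $O_0^j$ be the union of the components of $O_0$ that meet $I_j$. We claim that, for suitable $T$ and $\theta$,
\begin{gather}
\e^{-y}+\e^{jy-2\phi}\lesssim\mu\quad\text{and, if }j<r,\quad\e^{2\phi-(j+1)y}\lesssim\mu\qquad\text{on }O_0^j\cap O_1\cap\{y>0\},\label{eq:lens}\\
2\phi-j|y|=O(1)\qquad\text{on the disks of $O_2$ about }\pm x_j.\label{eq:disk}
\end{gather}
Note that $y\asymp nd$ on the upper half of $O_1$. By symmetry we need only consider $\Re\zeta\ge0$.

Near $x_j$ with $j<r$ we have $\rho=j+\rho'(x_j)\Re(\zeta-x_j)+O(d^2)$. This gives \eqref{eq:disk}. It also bounds the quantities in \eqref{eq:lens} by a multiple of $\exp(-cnd^2)\lesssim\mu$, in a neighborhood of $x_j$ that does not depend on $\theta$.

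Near $x_r$, reflection in the variable $(x_r-\zeta)^{1/2}$ shows that $U_r$ is the real part of an odd power series in this variable with real coefficients. The upward derivative of $U_r$ is comparable to $(\xi-x_r)^{1/2}$. Therefore $U_r=-\Re\{(x_r-\zeta)^{3/2}u(\zeta)\}$, where $u$ is holomorphic near $x_r$ and positive on the real axis. This gives \eqref{eq:disk}. In the sectors $0<\Im\zeta<d/2$ it gives $\rho-r\gtrsim d^{1/2}$ to the left of $x_r$, and $r-\rho\asymp d^{1/2}$ to the right. So the quantities in \eqref{eq:lens} are at most a multiple of $\exp(-cnd^{3/2})\lesssim\mu$, again in a neighborhood independent of $\theta$.

Finally, choose $T$ so that $\rho<\frac12$ for $|\zeta|\ge T$. We have $j<\rho<j+1$ on $I_j$ for $j<r$, and $U_r<0$ on $I_r$. By continuity, if $\theta$ is small, then $\rho-j$ and, for $j<r$, $j+1-\rho$ have positive lower bounds on the remaining part of $O_0^j\cap O_1\cap\{y>0\}$. There the quantities in \eqref{eq:lens} are $O(\e^{-cn})$. The claim is proved.

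\smallskip
{\em Type $r$: the three pieces.} Put
\[
\Phi:=\phi+\tfrac12(mnL-\log|\Pi|)+\eta,\qquad\Phi_j:=\Phi-\tfrac12j|y|+\log k_j ,
\]
where $\eta$ is the bounded harmonic function on $\Omega_r$ whose boundary values make $\Phi_j=0$ on $I_j$ for every $j<r$. The function $\eta$ is symmetric about $\R$. By \eqref{eq:P1}, $\eta=O(1)$, and $\Phi=\phi+O(1)$ away from $[-1,1]$. For $y\ge0$ define
\begin{align*}
\e^{v_0}&:=|\Pi|^{-1/2}\max\big(\e^{-\Phi_j}|(C_jX)_1|,\ \e^{\Phi_j}|(C_jX)_2|\big)&&\text{on }O_0^j,\\
\e^{v_1}&:=|\Pi|^{-1/2}\max\big(\e^{-\Phi}|X_1|,\ \e^{\Phi}|X_2-R(w)X_1|\big)&&\text{on }O_1,\\
\e^{v_2}&:=|\Pi|^{-1/2}|C_jX|&&\text{on the disks about }\pm x_j .
\end{align*}
For $y<0$, let $v_i(\zeta)$ be the value at $\bar\zeta$ of the same expression formed with $X^\#$.

These functions are subharmonic. For $v_1$ this holds because $|y|\gtrsim n^{1/3}$ on $O_1$, so that no pole of $R$ is met. For the others we use Proposition \ref{prop:C}(3). The formula for $v_2$ is valid on the whole disk. For $j<r$, the formula for $v_0$ is valid on all of $O_0^j$ if $\Phi_j$ is continued by odd reflection, which makes it harmonic. On $O_0^r$ the formula reads
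\begin{equation}\label{eq:inner}
\e^{v_0}=\max\Big(k_r^{-1}\e^{-\eta}\big|\e^{-H}(C_rX)_1\big|,\ k_r\e^{\eta}\big|\e^{H}(C_rX)_2/\Pi\big|\Big),
\end{equation}
and $(C_rX)_2/\Pi$ is entire.

It suffices to compare the $v_i$ for $y\ge0$. On $O_1$ consider
\[
\mathcal J_j:=\diag(\e^{-\Phi_j},\e^{\Phi_j})\,C_j\begin{pmatrix}1&0\\R(w)&1\end{pmatrix}\diag(\e^{\Phi},\e^{-\Phi}).
\]
This matrix takes the pair appearing in $v_1$ to the pair appearing in $v_0$, and $|\det\mathcal J_j|=1$. By Proposition \ref{prop:C}(2), its diagonal entries have modulus $1+O(\e^{-y})$. Its other entries are $O(\e^{jy-2\phi})$ and $O(\e^{2\phi-(j+1)y})$, and the latter is zero when $j=r$. By \eqref{eq:lens}, on $O_0^j\cap O_1$ both $\mathcal J_j$ and $\mathcal J_j^{-1}$ have operator norm at most $1+O(\mu)$ for the maximum norm. Thus $v_0-v_1=O(\mu)$.

On a disk about $\pm x_j$, \eqref{eq:disk} gives $\Phi_j=O(1)$ and $\Phi_{j-1}=y/2+O(1)$. It also shows that $\mathcal J_j^{\pm1}$ are bounded on the part of the disk in $O_1$. Since $C_j=\Gamma_jDC_{j-1}$, it follows that $v_2-v_0$ and $v_2-v_1$ are $O(1)$ on the overlaps.

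Proposition \ref{prop:glue} gives $V_X$. Statement (1) follows from \eqref{eq:inner}. Statement (2) holds because $C_0$ is constant and $\Phi_0=O(1)$ at the points concerned. For (3), recall that $|X|\asymp|C_jX|$ on $\R$. Hence $|X|\e^{-v_i}$ is bounded on $\R$ by a multiple of $|\Pi|^{1/2}$, except in $O_0^r$, where the bound is $\max(|\e^H|,|\Pi\e^{-H}|)$. By \eqref{eq:P2} and $U_r\le0$ on $\R$, each of these is at most $n^C\exp(\frac{mn}2(L-U_r))$.
\end{proof}

The last proposition of this section provides polynomial vectors with a prescribed value. Let $\mathcal P_n$ be the space of those $p\in\mathcal X_n$ whose components are polynomials of degree at most $mn+K$.

\begin{proposition}\label{prop:poly}
For $t\in[0,\pi]$ and each unit vector $u\in\CC^2$, there is $p\in\mathcal P_n$ with $Y_p(t)=u$ and
$|p|\lesssim(1+|\zeta|)^K|\Pi|^{1/2}$ for real $\zeta$ with $|\zeta|\ge a$.
\end{proposition}

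\begin{proof}
For $0<\varrho\le\theta$ write $[p]_\varrho:=\max_{|\zeta|\le\varrho}|Y_p|$. By Proposition \ref{prop:V}(2), $V_p-2K\log|\zeta|$ is bounded above near infinity. The maximum principle in $|\zeta|\ge\varrho$ gives $\e^{V_p}\lesssim[p]_\varrho(|\zeta|/\varrho)^{2K}$. Consequently
\begin{equation}\label{eq:doubling}
[p]_\varrho\gtrsim\varrho^{2K}[p]_\theta ,
\end{equation}
and $|p|\lesssim[p]_\theta(1+|\zeta|)^K|\Pi|^{1/2}$ for real $\zeta$ with $|\zeta|\ge a$. It is thus enough to find $p_1,p_2\in\mathcal P_n$ with $[p_i]_\theta\lesssim1$ for which $\mathcal D:=\det(Y_{p_1},Y_{p_2})$ satisfies $|\mathcal D|\gtrsim1$ on $|\zeta|\le\theta/4$. Note that $\mathcal D=\pm\det(p_1,p_2)/\Pi$ is a polynomial of degree at most $2K$.

We have $\dim\mathcal P_n\ge2K+2$. So we can choose $p_1,p_2$ with $[p_i]_\theta=1$ such that $(Y_{p_1})_2$ and $(Y_{p_2})_1$ vanish at $0$ to order at least $2K+1$. Consider any locally uniform limit of $(Y_{p_1},Y_{p_2})$ in $|\zeta|<\theta$ along a sequence $n\to\infty$. By \eqref{eq:doubling}, each of its columns vanishes at $0$ to order at most $2K$. The same is then true of its diagonal entries, so its determinant is not identically zero. By Montel's theorem, $\max_{|\zeta|\le\theta}|\mathcal D|\gtrsim1$.

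Suppose that $\mathcal D(\zeta_0)=0$ with $|\zeta_0|<\theta/2$. After a constant unitary change of the pair, $Y_{p_1}$ vanishes at $\zeta_0$. Then $p_1/(\zeta-\zeta_0)\in\mathcal P_n$, by the remark after \eqref{eq:Y}. Replace $p_1$ by this quotient. By the maximum principle, $\max_i[p_i]_\theta$ grows by at most a constant factor, while $\max_{|\zeta|\le\theta}|\mathcal D|$ does not decrease. After at most $2K$ such steps, $\mathcal D$ has no zero in $|\zeta|<\theta/2$. Comparing its linear factors, we then have $|\mathcal D|\ge6^{-2K}\max_{|\zeta|\le\theta}|\mathcal D|$ on $|\zeta|\le\theta/4$.
\end{proof}

\section{Recovery error analysis}\label{sec:main}
We first observe that the order in \eqref{eq:source} cannot be improved without further samples.

\begin{proposition}\label{prop:nyq}
For $\Lambda=\pi\Z$ the truncated sum $S_n(t)$ is an optimal method. With $g_F(t):=t\sinc_F(t)$, we have uniformly in $t$
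\[
E_n(t)^2=\frac1{\pi\|\boldsymbol b\|_2^2}\sum_{|t-k\pi|>n\pi}\sinc_F^2(t-k\pi)
=\frac{g_F(t)^2+g_F(t-\pi)^2}{\pi^3\|\boldsymbol b\|_2^2\,n}+O(n^{-2}).
\]
\end{proposition}

\begin{proof}
The samples on $\pi\Z$ are the coordinates of $f$ in an orthogonal basis. So $S_n(t)$ is the value of the interpolant of least norm, and the first formula is the case of equality in the Cauchy--Schwarz inequality. Since $g_F$ is bounded and has period $2\pi$, the second follows by summing over even and odd $k$ separately.
\end{proof}

We come to the main result. The numbers $q_k$ are those of \eqref{eq:q}.

\begin{theorem}\label{thm:main}
Let $\boldsymbol b\in l^1(\Z_+)$ be real with $F(1)=1$, and let $\Lambda$ be a sampling set of order $m\ge2$. The following estimates hold for all large $n$, uniformly in $t\in[0,\pi]$.
\begin{enumerate}
\item If $\Lambda$ is balanced, then $E_n(t)\asymp|\ell(t)M(t)|\,n^{-1/2}q_m^{mn}$, with $M$ as in Proposition \ref{prop:M}. In particular,
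\[
\mathcal E_n\asymp\frac1{\sqrt n}\Big(\tan\frac\pi{4m}\Big)^{mn}.
\]
\item If $\Lambda$ is of type $r$, with $R$ as in \eqref{eq:type}, then
\[
E_n(t)\asymp\frac1{\sqrt n}\Big(\big|B(t)-R(\e^{\im t})\overline{B(t)}\big|\,q_{2m-r}^{mn}+|B(t)s(t)|\,q_r^{mn}\Big).
\]
In particular, $\mathcal E_n\asymp n^{-1/2}q_r^{mn}$ if \eqref{eq:type} holds on all of $\R$, and $\mathcal E_n\asymp n^{-1/2}q_{2m-r}^{mn}$ otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal B_n$ be the space of $X\in\mathcal X_n$ with components in $PW_{1/2}$, and put
\[
E_n^*(t):=\sup\{|\ell(t)X(t)|:X\in\mathcal B_n,\ \|X\|\le1\}.
\]
This quantity decreases with $n$, and Proposition \ref{prop:model} gives $E_{n+2}^*\le\|\boldsymbol b\|_2E_n\le E_{n-1}^*$ on $[0,\pi]$. It therefore suffices to estimate $E_n^*$ for large even $n$.

If $\Lambda$ is of type $r$, write $\ell C_r^{-1}=(e_1,e_2)$ on $\R$. By Proposition \ref{prop:C}, the vector $C_r(1,R)^T$ has second component zero and norm comparable to one. Hence
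\[
|e_1|\asymp|B-R\overline B|,\qquad|e_1|+|e_2|\asymp|B| .
\]
Since $|s|\le1$ and $q_r<q_{2m-r}$, statement (2) is equivalent to
\begin{equation}\label{eq:goal}
E_n^*(t)\asymp n^{-1/2}\big(|e_1(t)|\,q_{2m-r}^{mn}+|e_2(t)s(t)|\,q_r^{mn}\big).
\end{equation}

\smallskip
{\em Balanced sets and sets of type $r\ge2$.} For nonzero $X\in\mathcal B_n$, apply Proposition \ref{prop:upper} with $\sigma=\frac12$ to the function $V_X$ of Proposition \ref{prop:V}. We obtain $|Y_X(t)|\lesssim n^{-1/2}\kappa_n\|X\|$ and, for $\zeta\in[-a,a]$,
\[
|X|\le n^C\exp\Big(\frac{mn}2(U_1-U_r)\Big)\|X\|\le\e^{-cn}\|X\| .
\]
It follows that
\begin{equation}\label{eq:tail}
\|X\|^2\le2\int_{|x|\ge an\pi}|X|^2\dd x .
\end{equation}
Given a unit vector $u$, take $p$ from Proposition \ref{prop:poly}, and $g$ from Proposition \ref{prop:mult} with $\sigma=\frac12$. Then $gp\in\mathcal B_n$ and $Y_{gp}(t)=g(t)u$, and \eqref{eq:tail} gives $\|gp\|\lesssim1$. So the set $\{Y_X(t):X\in\mathcal B_n,\ \|X\|\le1\}$ lies between two balls about the origin with radii comparable to $n^{-1/2}\kappa_n$.

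In the balanced case, $\ell X=(\Pi/s)^{1/2}\ell MY_X$, and (1) follows from \eqref{eq:P3}. The factor $|\ell M|$ is bounded, and it is positive wherever $Bs\ne0$. For type $r$ we have
\[
\ell X=e_1\e^H(Y_X)_1+e_2\Pi\e^{-H}(Y_X)_2 .
\]
At $z=t$, \eqref{eq:P3} and \eqref{eq:U0} give $\kappa_n|\e^H|\asymp q_{2m-r}^{mn}$ and $\kappa_n|\Pi\e^{-H}|\asymp|s|q_r^{mn}$. This proves \eqref{eq:goal}.

\smallskip
{\em Sets of type $1$.} Here $q_{2m-1}=1$. We have $h:=(C_1X)_2=h_++h_-$, where
\[
h_+=-\gamma_1w^{1/2}(\Gamma_0X)_1,\qquad h_-=w^{-1/2}(\Gamma_0X)_2
\]
have spectra in $[0,1]$ and $[-1,0]$. Thus $X\mapsto h$ maps $\mathcal B_n$ onto the functions of $PW_1$ that vanish on $\Lambda_n$, with $\|h\|\asymp\|X\|$. Also $(C_1X)_1=\frac12\overline{\gamma_1}(h_--h_+)$ has modulus $\frac12|\widetilde h|$, where $\widetilde h$ is the Hilbert transform of $h$.

Expand $h$ in its WKS series on $\tau_1+\pi\Z$. The Hilbert transform of $\sinc x$ is $(1-\cos x)/x$, so the Cauchy--Schwarz argument of \cite{LCQW} gives $|\widetilde h(t)|\lesssim n^{-1/2}\|h\|$. Proposition \ref{prop:upper} with $\sigma=1$ and $V=\log|h/\Pi|$ gives
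\[
|h(t)|\lesssim n^{-1/2}|s(t)|\,q_1^{mn}\|h\| .
\]
These two bounds prove the upper estimate in \eqref{eq:goal}.

Fix $a\in(1,a_1)$. The same proposition and \eqref{eq:P2} give $|h|\le n^C\e^{mnU_1}\|h\|$ for $\zeta\in[-a,a]$, so \eqref{eq:tail} holds for $h$. Take $h=g\Pi$, with $g$ from Proposition \ref{prop:mult} for $\sigma=1$ and $K=0$. Then $\|h\|\lesssim1$, and we obtain
\[
\sqrt n\,E_n^*(t)\ge c\,|e_2(t)s(t)|\,q_1^{mn}-C|e_1(t)| .
\]
It remains to prove $\sqrt n\,E_n^*(t)\gtrsim|e_1(t)|$. For this we construct $h\in PW_1$ that vanishes on $\Lambda_n$ and at $t$, with $|\widetilde h(t)|\gtrsim1$ and $\|h\|\lesssim\sqrt n$.

Let $k=An$, where $A\ge4$ is an integer to be fixed. Choose $c_k$ so that the function $c_k\sinc^{2k}(x/2k)$ has integral one; then $c_k\lesssim1$. Let $h_0\in PW_1$ be the convolution of this function with the indicator of $[5k,6k]$. From $|\sinc u|\le1/|u|$ we get
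\[
0\le h_0\le1,\quad\int h_0\dd x=k,\quad\int x^2h_0\dd x\lesssim k^3,\quad h_0\lesssim k4^{-k}\ \text{ on }[-n\pi,n\pi].
\]
With $l=2mn+2$, put
\[
h_1(x):=h_0(x)-\sum_{\lambda\in\Lambda_n}h_0(\lambda)\frac{\Pi(x)}{\Pi'(\lambda)(x-\lambda)}\sinc^l\Big(\frac{x-\lambda}l\Big).
\]
This function lies in $PW_1$ and vanishes on $\Lambda_n$. By \eqref{eq:P2}, $|\Pi'(\lambda)|\asymp\Pi^*(\lambda)\ge\e^{-Cn}$. So the factor multiplying $h_0(\lambda)$ is at most $\e^{Cn}(1+|\zeta|)^{-3}$ in modulus, with $C$ independent of $A$. Fix $A$ so large that $|h_1-h_0|\lesssim\e^{-n}(1+|\zeta|)^{-3}$. Then $h(x):=(x-t)h_1(x)/n$ satisfies $\|h\|\lesssim\sqrt n$ and $|\widetilde h(t)|=|\int h_1\dd x|/(\pi n)\gtrsim1$, as required.
\end{proof}

\section{Error analysis for particular filters and grids}\label{sec:ex}
Theorem \ref{thm:main} does not give the exact order for a set that is neither balanced nor of some type $r$. It does decide, for every sampling set, whether the error decays exponentially.

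\begin{theorem}\label{thm:dich}
Let $\Lambda$ be any sampling set of order $m\ge2$. Suppose that, for some constant $c$ and some choice of sign, the identity $B(t)=c\,\e^{\pm\im t}\overline{B(t)}$ holds on $\Lambda$ but not on all of $\R$. Then $\mathcal E_n\asymp n^{-1/2}$. In every other case, $\mathcal E_n\lesssim n^{-1/2}(\sqrt2-1)^{2n}$.
\end{theorem}

\begin{proof}
If such an identity holds on $\Lambda$, then $\Lambda$ is of type $1$, and Theorem \ref{thm:main}(2) gives the claim whether or not it holds on $\R$. Otherwise neither of the $\pi$-periodic functions $\e^{\pm\im t}B/\overline B$ is constant on $\Lambda$. Two nonconstant functions on a set always separate a common pair of points, say $\tau_i$ and $\tau_j$. This says that $\{\tau_i,\tau_j\}+\pi\Z$ is balanced. Apply Theorem \ref{thm:main}(1) to this subset, noting that $\tan(\pi/8)=\sqrt2-1$.
\end{proof}

We shall twice use the following remark. If the phase is a rational function of $\e^{\im t}$ of degree exactly $m$, then every sampling set of order $m$ is balanced. Indeed, write the phase as $P/Q$ in lowest terms. A relation among the functions \eqref{eq:bal} on $\Lambda$ gives polynomials $p,q$ of degree less than $m$ such that $Pp-Qq$ has $2m$ zeros. Then $Pp=Qq$, which forces $p=q=0$.

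The next theorem shows that the hypotheses of Theorem \ref{thm:main} are typically met.

\begin{theorem}\label{thm:generic}
Let $m\ge2$.
\begin{enumerate}
\item Suppose that $F$ is analytic in a neighborhood of the closed unit disk, and that the phase is not a rational function of $\e^{\im t}$ of degree less than $m$. Then for $\tau_1=0$ and almost all $(\tau_2,\dots,\tau_m)$ the set $\Lambda$ is balanced, so that $\mathcal E_n\asymp n^{-1/2}q_m^{mn}$.
\item Let $\Lambda=\frac\pi m\Z$. For $\boldsymbol b$ in an open dense subset of the real sequences in $l^1(\Z_+)$ with $F(1)=1$,
\[
\mathcal E_n\asymp\begin{cases}n^{-1/2}q_m^{mn}&\text{if $m$ is odd},\\ n^{-1/2}q_{m+1}^{mn}&\text{if $m$ is even}.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In (1), the functions \eqref{eq:bal} are real analytic, linearly independent on $\R$, and nonzero at $0$. So each of the two determinants described after \eqref{eq:bal} is a real analytic function of $(\tau_2,\dots,\tau_m)$ that is not identically zero. The same is true of $\prod_jB(\tau_j)$, and (1) follows.

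For (2), observe that a polynomial in finitely many values of $B$ and $\overline B$, if nonzero for one admissible $\boldsymbol b$, is nonzero on an open dense set of them. For odd $m$, apply this to the two determinants and to $\prod_jB(\tau_j)$. They are nonzero for $F=w^{(m-1)/2}$, whose phase is $\e^{\pm\im mt}$.

Now let $m=2k+2$. For a real polynomial $Q$ of degree at most $k$, form $B_Q$ from its coefficients as $B$ is formed from $\boldsymbol b$. The function $J:=\Im(B_Q\overline B)$ is odd and has period $\pi$. It therefore vanishes on $\Lambda$ as soon as $Q$ solves the square linear system
\[
Q(1)=1,\qquad J(j\pi/m)=0,\quad1\le j\le k .
\]
For $F=w^k$, the function $J$ is a combination of $\sin2t,\dots,\sin2kt$ whose coefficients are, up to sign and order, those of $1,\dots,w^{k-1}$ in $Q$. The matrix $(\sin\frac{ij\pi}{k+1})_{1\le i,j\le k}$ is nonsingular, so the system then has the unique solution $Q=w^k$.

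Consequently, for an open dense set of $\boldsymbol b$ the system has a unique solution, which depends rationally on finitely many values of $B$ and $\overline B$. The quotient $B_Q/\overline{B_Q}$ is a unimodular rational function $R$ of $\e^{\im t}$ of degree at most $m-1$. We require that $BB_Q$ have no zero on $\Lambda$, that $\deg R=m-1$, and that $R$ be normal. Each requirement is the nonvanishing of rational functions of those values. All hold for $F=w^k$, where $R=w^{\pm(m-1)}$. Hence $\Lambda$ is of type $m-1$ for an open dense set of $\boldsymbol b$.

Within this set, \eqref{eq:type} holds on $\R$ only if $J\equiv0$. The condition $J\not\equiv0$ is open. It is also dense, because adding $\varepsilon(\e^{2\im mt}-1)B_Q$ to $B$, with $\varepsilon$ real, is an admissible perturbation that preserves $Q$ and changes $J$ by $-\varepsilon|B_Q|^2\sin2mt$. Theorem \ref{thm:main}(2) with $r=m-1$ completes the proof.
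\end{proof}

For $m=2$ we have $q_3=1$. So for a generic filter, adding the midpoints to $\pi\Z$ leaves the order in \eqref{eq:source} unchanged. In contrast, under the hypotheses of Theorem \ref{thm:generic}(1), adding almost any translate of $\pi\Z$ improves it to $n^{-1/2}(\sqrt2-1)^{2n}$.

We close with two examples. If $F=w^k$, then $V_F$ is the space of signals with spectrum in $\{k\le|\xi|\le k+1\}$, and the phase is $\e^{\pm\im(2k+1)t}$. For every sampling set of order $m\ge\max(2,2k+1)$ we obtain $\mathcal E_n\asymp n^{-1/2}q_{2k+1}^{mn}$. For $k=0$ this is $n^{-1/2}\tan^{2mn}(\pi/4m)$, in agreement with \cite{HZ} on the uniform grid.

Finally, take the geometric filter $b_k=(1-a)a^k$ with $0<|a|<1$, considered in \cite{LCQW}, for which no nonzero signal of $V_F$ is bandlimited. With $w=\e^{\im t}$ and $c=a/(1+a+a^2)$, so that $0<|c|<1$, summing two geometric series gives
\[
B(t)=\frac{(1-a)(1-a^3)}{|1-a^2w^2|^2}\,w^{1/2}(1+cw^{-2}),\qquad
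\frac{B(t)}{\overline{B(t)}}=\frac{w^2+c}{w(1+cw^2)} .
\]
Thus $B$ has no zeros and the phase has degree $3$. Its Schur parameters are $\gamma_0=0$, $\gamma_1=1/c$ and $\gamma_2=0$, so it is normal. Every sampling set of order $3$ is balanced, and every one of higher order is of type $3$. Hence, for each $m\ge3$ and every choice of distinct $\tau_1,\dots,\tau_m$,
\[
\mathcal E_n\asymp\frac1{\sqrt n}\Big(\tan\frac\pi{4m}\,\tan\frac{3\pi}{4m}\Big)^{mn}.
\]
The exponent does not depend on $a$, and it differs from that of the bandlimited case $a=0$.

\end{document}
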